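# Exploration for Value Decomposition over Graphs: The Optimal Trade-off Between Regret and Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a team of agents must communicate in order to explore efficiently. The agents control one Markov decision process (MDP) through joint actions. Each agent sees only its own features and its own reward, and the MDP is linear in the $d$ pooled features. The proposed algorithm measures uncertainty by the disagreement among a few randomly initialized estimates, which the network can evaluate by adding scalars. For a fixed team size, local action count and horizon, its regret over $T$ episodes with $C\le T$ bits per link is $\widetilde O(T\sqrt{d/C})$, once $C$ exceeds about $d^2$. We prove a matching lower bound for all interactive protocols with $C\ge d^2+T/d$. Up to logarithmic factors, an average of one bit per episode is therefore necessary and sufficient for the optimal regret $\sqrt{dT}$.

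## I. Introduction

A team of $K$ agents with $A$ actions each has $A^K$ joint actions. Value decomposition [2], [3] copes with this by building the team's action-value function from local terms. This takes care of *exploitation*, because every agent can maximize its own term.

*Exploration* does not decompose in the same way [4]. With linear function approximation, the standard measure of novelty is $\phi^\top\Lambda^{-1}\phi$, where $\phi\in\mathbb R^d$ stacks the features of all agents and $\Lambda$ is their empirical Gram matrix. This quadratic form couples every pair of agents. Evaluating it directly moves $d$ numbers through the network, and standard optimistic methods maximize it over all joint actions. We ask what regret is attainable when each link can carry only $C$ bits.

Our starting point is the idea of Zhaikhan and Sayed [1]. They replace visit counts by the disagreement among randomly initialized value estimates, and let this disagreement set the temperature of a randomized policy. Their agents act in separate copies of an MDP, and their guarantee is asymptotic convergence for finite state spaces. They point out that value-decomposition methods lack directed exploration, but do not treat joint actions or bit budgets.

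Disagreement has a further property that matters here. Each estimate is a sum of local terms, so the disagreement among $m$ estimates can be computed from $m+1$ scalar sums, whatever the dimension. We use this to prove two results.

1. A polynomial-time algorithm attains regret $\mathrm{poly}(K,A,H)\cdot\widetilde O(T\sqrt{d/C})$ on any connected graph, where $H$ is the horizon. Its main component is a local policy update that explores the joint action space in a number of rounds independent of $d$.
2. No protocol improves the dependence on $d$, $T$ and $C$ in the range $d^2+T/d\le C\le T$. This holds even if it is fully interactive and signals through its actions.

For comparison, shipping features to a central learner pays for about $C/d$ transitions. The best published algorithms for linear MDPs then give regret of order $Td^{3/2}/\sqrt C$. Even a central learner with the ideal error $\sqrt{d/n}$ from $n$ transitions would give $Td/\sqrt C$.

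## II. Related Work

Theory for value decomposition has mostly set online exploration aside. Dou, Kuba and Yang [5] analyze fitted Q-iteration in decomposable games under a given sampling distribution. Tkachuk et al. [6] plan efficiently with additive features, using a simulator and a central learner. Our model is a linear decomposable game, combined with the private rewards and communication graph of [7]. The formulation with a bit budget is ours, and we know of no earlier lower bound for it.

Cooperative algorithms for linear MDPs [8], [9] give each learner a complete feature vector and economize on synchronization rounds. Xiong and Singh [10] also count rounds. Among centralized methods, the $\widetilde O(d^{3/2}\sqrt T)$ regret of [11] was improved to $\widetilde O(d\sqrt T)$ in [12]; see [13] for a recent variance-aware treatment. The matching $\Omega(d\sqrt T)$ bound uses exponentially many actions, so it does not conflict with our result.

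Several ingredients of the algorithm come from earlier work.

- Randomized regressions appear in [14], and Ash et al. [15] use them to approximate the elliptical bonus. Ensemble sampling [16] uses order $d\log T$ members, which is too many for our budget.
- Bonuses built from on-policy data alone appear in [17], and Bellman backups of uncertainty appear in [18].
- Our policy update has the form of Soft-Bayes [19], and its use resembles the fixed-point method for optimal design in [20]. Our additions are an inequality for simultaneous local updates and its propagation through the MDP (Lemmas 4 and 5).
- Sample splitting [21], action elimination [22] and sketched preconditioning [23] are standard.

The lower bound is inspired by the theorem of Hadar et al. [24] on interactive estimation of a correlation, and by the Fisher-information method of [25]. In those works the data are not affected by the protocol. Here they depend on actions chosen from earlier messages.

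## III. Team Markov Decision Process

There are $T\ge2$ episodes of length $H$, over an arbitrary measurable state space. Each episode starts from a fixed unknown distribution $\nu$. A joint action is $a=(a_1,\dots,a_K)$, and each agent has $A\ge2$ local actions.

In state $s$, agent $k$ observes only the vectors $\phi_k(s,\cdot)\in\mathbb R^{d_k}$, one for each local action. After acting, it observes its own reward $r_k\ge0$. The team reward is $r=\sum_kr_k$. Let
$$\phi(s,a)=\mathrm{col}\{\phi_k(s,a_k)\}\in\mathbb R^d,\qquad d=\sum_kd_k .$$
Then $\phi(s,a)^\top w=\sum_k\phi_k(s,a_k)^\top w_k$ for every $w=\mathrm{col}\{w_k\}$.

We write $\mathcal P_hf(s,a)$ for the expectation of $f$ at the next state, and $V_h^\star,Q_h^\star$ for the optimal values of a fully informed central controller. The regret is
$$\mathrm{Regret}(T)=T\,\mathbb E_\nu V_1^\star-\mathbb E[\text{total team reward}].$$
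We use $[x]_+=\max\{x,0\}$ and $[x]_-=\max\{-x,0\}$. The notation $\widetilde O$ hides powers of $\ln(2KAHdT)$.

### A. Communication

The agents are the nodes of a known connected graph and share a source of randomness. They may talk at any time, including between observing and acting. On each link, the earlier bits and the shared randomness determine whether another bit is sent, when, and in which direction. A protocol has *budget* $C$ if no link ever carries more than $C$ bits in total.

A *network sum* adds one scalar from each agent along a spanning tree and returns the result to everyone. For polynomially bounded numbers and inverse-polynomial accuracy, it costs $\widetilde O(1)$ bits per link.

### B. Regression from a random initial value

Let $\lambda=1/d$. For a feature matrix $\Phi$, put $\Lambda=\lambda I+\Phi^\top\Phi$. To *regress* targets $y$ means to compute $\Lambda^{-1}\Phi^\top y$.

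Now shrink toward a uniformly random initial value $w^0\in\{\pm\sqrt d\}^d$, and add independent signs $\epsilon$ to the targets. The resulting estimate differs from the plain one by
$$\Lambda^{-1}(\lambda w^0+\Phi^\top\epsilon).\tag{1}$$
This vector has mean zero and covariance $\Lambda^{-1}$. It does not depend on $y$, so it can certify regressions whose targets have not yet been chosen.

## IV. Exploration Strategy

Let $\iota=c_0\ln(2KAHdT)$ for a large absolute constant $c_0$, and set
$$\kappa=1+KA,\qquad m=\lceil43\iota\rceil,\qquad\beta=12\sqrt{\kappa\iota},\qquad\rho=1/T,$$
$$\eta=\frac1{2H},\qquad L=\lceil2KH^2\ln A\rceil,\qquad R=\lceil\log_2T\rceil .$$

The algorithm runs in phases $p=1,\dots,R$. In phase $p$, agent $k$ has a set $\mathcal A^p_{h,k}(s)$ of active actions, and $\mathcal A^p_h(s)$ is the product of these sets. Initially all actions are active. Each phase has $L$ rounds. Round $j$ uses a product policy $\pi_j$, and $\pi_1$ is uniform on the active actions. We drop the index $p$ when it is clear.

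**Data.** To draw a stage-$h$ sample, the team follows $\pi_j$ for $h-1$ steps and then plays uniform active actions until the episode ends. Only the stage-$h$ transition $(\phi,r,s')$ is kept, with each agent storing its own part. For every $j$ and $h$, the team collects $R+1$ batches of $n_p=2^p$ samples, labelled $0,\dots,R$. The rewards and next states in a batch labelled $\ell\ge1$ are not used before the end of phase $\ell$.

**Disagreement.** Let $z_1,\dots,z_m$ be independent copies of the sum of (1) over these $R+1$ batches, with independent signs for each batch. Let $M(s)$ be the mean of $\phi(s,a)\phi(s,a)^\top$ over uniform $a\in\mathcal A_h^p(s)$. Define
$$\sigma_{j,h}^2(s)=\frac1m\sum_{i=1}^mz_i^\top M(s)z_i,\qquad b_{j,h}(s)=\min\{1,\beta\sigma_{j,h}(s)+\rho\}.\tag{2}$$

Let $\bar\phi$ be the mean feature under the same distribution. Let $\Delta_k(a_k)$ be $\phi_k(s,a_k)-\bar\phi_k$, padded with zeros to length $d$. Since the local actions are independent,
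$$M(s)=\bar\phi\bar\phi^\top+\sum_k\operatorname*{avg}_{a_k\in\mathcal A^p_{h,k}(s)}\Delta_k(a_k)\Delta_k(a_k)^\top.\tag{3}$$
Hence (2) needs $m$ network sums for the numbers $\bar\phi^\top z_i$, and one more for all the local terms.

**Policy update.** Start from $W_{j,H+1}=0$ and go backward in $h$. Regress $W_{j,h+1}(s')$ on batch $0$ to obtain $\widehat w_{j,h}$, and set
$$\tau_{j,h}(s)=\mathbb E_{a\sim\pi_j}\phi(s,a)^\top\widehat w_{j,h}+\Big[\min_{a\in\mathcal A^p_h(s)}\phi(s,a)^\top\widehat w_{j,h}\Big]_-+2b_{j,h}(s),\tag{4}$$
$$W_{j,h}(s)=\min\{1,\tau_{j,h}(s)\}.$$
The number $\tau_{j,h}(s)$ estimates the disagreement still to be met from $s$, and it serves as a temperature. If $\tau_{j,h}(s)\ge1$, the policy at $(h,s)$ is unchanged. Otherwise agent $k$ forms $q_k(a_k)=\phi_k(s,a_k)^\top\widehat w_{j,h,k}$ and sets
$$\pi_{j+1,h,k}(a_k|s)=\pi_{j,h,k}(a_k|s)\left(1+\eta\,\frac{q_k(a_k)-\mathbb E_{\pi_j}q_k}{\tau_{j,h}(s)}\right).\tag{5}$$

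**Planning.** At the end of phase $p$, let $b_h^p=\min_jb_{j,h}$. Pool all stage-$h$ batches labelled $p$ from phases $1,\dots,p$. Start from $V^p_{H+1}=U^p_{H+1}=0$ and go backward in $h$. Regress $r+V^p_{h+1}(s')$ to obtain $v^p_h$, regress $U^p_{h+1}(s')$ to obtain $u^p_h$, and set
$$V_h^p(s)=\mathrm{clip}_{[0,\,1-(h-1)/H]}\Big(\max_a\phi(s,a)^\top v_h^p\Big),\tag{6}$$
$$U_h^p(s)=\min\Big\{1,\ \Big[\max_{a\in\mathcal A_h^p(s)}\phi(s,a)^\top u_h^p\Big]_++4b_h^p(s)\Big\}.\tag{7}$$
The maximum in (6) is over all joint actions. Every maximum and minimum above splits into local ones.

If $U_h^p(s)<1$, agent $k$ removes each active action whose score $\phi_k(s,a_k)^\top v^p_{h,k}$ is more than $4U_h^p(s)$ below its best active score. Otherwise nothing is removed. This defines $\mathcal A_h^{p+1}(s)$. The *greedy policy* of phase $p$ maximizes the same score over all local actions, and needs no communication.

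> **Algorithm 1: Value decomposition with disagreement-driven exploration**
>
> Input: a learning period $1\le T_0\le T$.
>
> 1. In each phase $p$, for $j=1,\dots,L$:
>    - for $h=H,\dots,1$, collect the batches and compute $z_1,\dots,z_m$ and $\widehat w_{j,h}$;
>    - define $\pi_{j+1}$ by (5).
> 2. After round $L$, plan by (6) and (7), update the active sets, and begin the next phase.
> 3. After episode $T_0$, stop communicating and play the greedy policy of the last completed phase. If there is none, play arbitrarily.

### A. Finite precision

All functions of $s$ are evaluated on demand from the stored vectors. Regression vectors are computed to Euclidean accuracy $\rho$. The expressions in (2), (4), (6) and (7) are evaluated, before clipping, with an error in $[0,\rho]$. This is done by computing them more accurately and rounding up by a fixed rule. Lemma 1 shows that the required linear systems can be solved to this precision with high probability.

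Below, $b,\tau,W,V,U$ denote the computed functions, while $\sigma$ uses the exact vectors $z_i$.

## V. Analysis and Discussions

We use the standard linear-MDP conditions [11], with rewards scaled so that returns lie in $[0,1]$.

**Assumption 1 (Features and rewards).** We have $\|\phi(s,a)\|\le1$ and $r\in[0,1/H]$. The mean team reward at stage $h$ is $\phi(s,a)^\top\mu_h$, where $\|\mu_h\|\le\sqrt d/H$.

**Assumption 2 (Transitions).** For every $h$ and every measurable $f$ with values in $[0,1]$, there is a vector $w$ with $\|w\|\le\sqrt d$ and $\mathcal P_hf=\phi^\top w$.

These conditions make $Q_h^\star$ a sum of local terms. They impose no reachability or eigenvalue condition, and the features of different agents may be arbitrarily correlated.

**Theorem 1 (Achievable regret).** *Under Assumptions 1 and 2, on any connected graph, Algorithm 1 satisfies*
$$\mathrm{Regret}(T)=\widetilde O\Big(K^2H^{9/2}\sqrt A\;T\sqrt{d/T_0}\Big).$$
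*It uses $\widetilde O(KH^3(T_0+d^2))$ bits per link, and time polynomial in $K,A,H,d,T$.*

*Proof.* See Appendix A. The main step shows that $L$ local updates produce data that cover every active policy. ∎

Suppose the budget $C$ exceeds $KH^3d^2$ by a sufficient logarithmic factor. Choosing the largest affordable $T_0$ gives
$$\mathrm{Regret}(T)=\widetilde O\left(K^{5/2}H^6\sqrt A\;T\sqrt{\frac d{\min\{C,T\}}}\right).\tag{8}$$

**Theorem 2 (Necessary communication).** *Let $K,d\ge2$ and $T\ge16d$. There is a feature map such that, for every graph and every protocol with budget $C$, some MDP satisfying Assumptions 1 and 2 gives*
$$\mathrm{Regret}(T)\ge\frac cH\,T\sqrt{\frac d{\min\{KC,T\}+T/d+d^2}},$$
*where $c>0$ is an absolute constant.*

*Proof.* See Appendix B. One agent sees the context and acts, while another sees the reward. We bound the Fisher information that can reach the first agent. ∎

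### A. The trade-off

Fix $K\ge2$, $A$ and $H$, and let $d\ge16$. Suppose that $\min\{C,T\}\ge T/d+d^2$ and that $C$ meets the condition for (8). The two theorems show that the minimax regret is
$$\widetilde\Theta\left(T\sqrt{d/\min\{C,T\}}\right).$$
In this range, a bit is worth about as much as a centrally observed episode, however large $d$ is.

The result has three qualifications. First, one bit per episode is an average, since Algorithm 1 talks during its learning episodes and is silent afterwards. Second, the lower bound uses private rewards, whereas the upper bound also covers a shared reward. Third, we do not claim that the powers of $K$ and $H$ are sharp.

## VI. Conclusion

Disagreement among randomly initialized estimates gives a team a measure of uncertainty that it can evaluate with a few scalar sums. Using this measure as a common temperature yields regret that is optimal in the dimension, the number of episodes and the communication budget, up to logarithmic factors. The trade-off for budgets below $T/d+d^2$ remains open. It is also open whether the same rate is possible with no communication inside episodes.

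## Appendix A: Proof of Theorem 1

Throughout, "polynomial" means polynomial in $K,A,H,d,T$.

**Lemma 1 (Regression over the graph).** *Let $\Phi$ have $n\le T$ rows of norm at most one, and let $\psi\in\mathbb R^d$ have polynomial norm. Suppose each agent holds its own columns of $\Phi$ and its own block of $\psi$. With probability at least $1-e^{-\iota}$, the team computes $\Lambda^{-1}\psi$ to any given inverse-polynomial accuracy, using $\widetilde O(n+d^2)$ bits per link.*

*Proof.* Let $S$ be a shared random sign matrix with $O(d+\iota)$ rows, divided by the square root of its number of rows. With probability at least $1-e^{-\iota}$,
$$\tfrac34\Phi^\top\Phi\preceq(S\Phi)^\top S\Phi\preceq\tfrac54\Phi^\top\Phi.$$
This is [26, Theorem 4.6.1], applied to $S$ times an orthonormal basis of the column space of $\Phi$. Each agent broadcasts its rounded columns of $S\Phi$. Everyone then holds a matrix $\widetilde\Lambda$ with $\frac12\Lambda\preceq\widetilde\Lambda\preceq\frac32\Lambda$.

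Starting from zero, iterate $w\leftarrow w+\frac12\widetilde\Lambda^{-1}(\psi-\Lambda w)$. Each step contracts the error in the $\Lambda$-norm by a factor of at most $2/3$. It needs $n$ network sums for $\Phi w$ and a broadcast of the $d$ residual coordinates. Since $\lambda I\preceq\Lambda\preceq(n+1)I$, rounding errors grow only polynomially. Thus $O(\iota)$ steps with $O(\iota)$-bit numbers suffice.

Projecting the iterates onto a large ball of polynomial radius enforces the bit count even when the sketch fails. ∎

All our regression targets lie in $[0,1]$. By Assumptions 1 and 2, their conditional means have the form $\phi^\top w$ with $\|w\|\le\sqrt d$. We call this $w$ the true coefficient. Also, (3) and the Cauchy–Schwarz inequality give
$$\phi(s,a)\phi(s,a)^\top\preceq\kappa M(s)\qquad\text{for every active }a.\tag{9}$$

**Lemma 2 (Disagreement bounds the error).** *There are random sets $\mathcal B_h$ of states, and an event $\mathcal E$ of probability at least $1-1/T$, on which all solver calls succeed and the following hold.*

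*(i) $\nu(\mathcal B_1)\le\rho$, and $\mathcal P_h(\mathcal B_{h+1}|s,a)\le\rho$ for all $h,s,a$.*

*(ii) Let $\widehat w$ be a stage-$h$ regression, with true coefficient $w$, whose data include a batch from round $j$ of phase $p$. If $s\notin\mathcal B_h$ and $b^p_{j,h}(s)<1$, then*
$$|\phi(s,a)^\top(\widehat w-w)|\le b^p_{j,h}(s)\qquad\text{for all }a\in\mathcal A_h^p(s).$$

*Proof.* Fix $s$, the regression and the round. Condition on the features of the regression's samples and on everything the algorithm has used before it. The two planning regressions at one stage are regarded as simultaneous. This conditioning fixes the target function and the active sets in question. The rewards and next states of the samples have not been used, so they are still independent, with the laws given by the MDP.

Let $e$ be the error of the exact regression and $\Lambda$ its Gram matrix. Let $x$ be one of the at most $\kappa$ vectors $\bar\phi,\Delta_k(a_k)$ in (3). The bias of $x^\top e$ is at most $\sqrt\lambda\|w\|\|x\|_{\Lambda^{-1}}\le\|x\|_{\Lambda^{-1}}$. Hoeffding's inequality therefore gives, with probability at least $1-2e^{-\iota}$,
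$$(x^\top e)^2\le\big(1+\sqrt{\iota/2}\big)^2\|x\|_{\Lambda^{-1}}^2\le3\iota\|x\|^2_{\Lambda^{-1}}.$$

When $z_i$ is drawn, $x^\top z_i$ is a weighted sum of fresh signs. Its variance $v$ is at least $\|x\|^2_{\Lambda^{-1}}$, because $\Lambda$ dominates the Gram matrix of one of that round's batches. Its fourth moment is at most $3v^2$. By the Paley–Zygmund inequality, $(x^\top z_i)^2\ge v/4$ with probability at least $3/16$. By a Chernoff bound, this holds for at least $3m/32$ indices, except with probability $e^{-3m/128}\le e^{-\iota}$. In that case
$$\|x\|_{\Lambda^{-1}}^2\le\frac{43}m\sum_i(x^\top z_i)^2.$$

Combining these bounds with (3) and (9) gives, for every active $a$,
$$(\phi(s,a)^\top e)^2\le129\kappa\iota\,\sigma^2_{j,h}(s)\le\beta^2\sigma^2_{j,h}(s).\tag{10}$$
Let $\mathcal B_h$ be the set of states at which (10) fails for some regression and round, and let $\mathcal B_{H+1}=\emptyset$. Adding the solver error $\rho$ proves (ii). There are at most $3R^2L$ such pairs per stage, so each fixed $s$ lies in $\mathcal B_h$ with probability at most $9\kappa R^2Le^{-\iota}$.

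For (i), we use an approximate barycentric spanner [27]. Choose at most $d$ pairs $(s_i,a_i)$ whose features form a basis of the feature span, with absolute determinant at least half the supremum. By Cramer's rule, every feature is a combination of these with coefficients in $[-2,2]$. Assumption 2 then gives, for every measurable set $\mathcal B$,
$$\sup_{s,a}\mathcal P_h(\mathcal B|s,a)\le2\sum_i\mathcal P_h(\mathcal B|s_i,a_i).$$
The measures on the right are deterministic. By Fubini's theorem,
$$\mathbb E\Big[\nu(\mathcal B_1)+\sum_h\sup_{s,a}\mathcal P_h(\mathcal B_{h+1}|s,a)\Big]\le18dH\kappa R^2Le^{-\iota}.$$
Markov's inequality and a union bound over the solver calls finish the proof when $c_0$ is large. ∎

For a completed phase $p$, define
$$\varepsilon_p=\frac1L\sum_{j=1}^L\sum_{h=1}^H\mathbb E_{\pi_j}b_{j,h}(s_h).$$
Here $\mathbb E_\pi$ averages over a new trajectory, with all learned functions held fixed. Since $b_{j,h}\ge\rho$, we have $\varepsilon_p\ge H\rho$.

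**Lemma 3 (On-policy disagreement).** $\mathbb E[\mathbf 1_{\mathcal E}\,\varepsilon_p]\le4H\beta\sqrt{(R+1)d/n_p}$.

*Proof.* Fix a round, a stage, and one batch with Gram matrix $\Lambda$. Let $\phi$ be a new feature drawn in the same way as the batch. The leverage scores of the $n_p+1$ features are exchangeable and sum to at most $d$. The score of $\phi$ is $x/(1+x)$, where $x=\|\phi\|^2_{\Lambda^{-1}}$. Hence
$$\mathbb E\min\{1,\|\phi\|^2_{\Lambda^{-1}}\}\le2d/n_p.$$

Put $f(s)=\mathrm{tr}(\Lambda^{-1}M(s))$. By (9), $\|\phi(s,a)\|^2_{\Lambda^{-1}}\le\kappa f(s)$ for active $a$. Therefore
$$\operatorname*{avg}_a\min\{1,\|\phi(s,a)\|^2_{\Lambda^{-1}}\}\ge\frac{f(s)}{\max\{1,\kappa f(s)\}}=\min\{f(s),1/\kappa\}.$$
Since $\beta^2\ge\kappa$, we get $\mathbb E\min\{1,\beta^2f(s_h)\}\le2\beta^2d/n_p$.

The mean of $\sigma^2_{j,h}(s)$ over the signs is the sum of $f(s)$ over the $R+1$ batches. Concavity and subadditivity of $\min\{1,\cdot\}$ give
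$$\mathbb E\min\{1,\beta^2\sigma^2_{j,h}(s_h)\}\le2\beta^2(R+1)d/n_p.$$
On $\mathcal E$, we have $b_{j,h}\le\min\{1,\beta\sigma_{j,h}\}+2\rho$. The claim follows from Jensen's inequality and $\rho\le n_p^{-1/2}$. ∎

For fixed $h$ and $s$, define
$$F_j(a)=\tau_{j,h}(s)+\phi(s,a)^\top\widehat w_{j,h}-\mathbb E_{a'\sim\pi_j}\phi(s,a')^\top\widehat w_{j,h}.$$
By (4), every active $a$ satisfies
$$F_j(a)\ge[\phi(s,a)^\top\widehat w_{j,h}]_++2b_{j,h}(s)>0.\tag{11}$$

**Lemma 4 (Local updates compete with every joint action).** *Rule (5) defines probability distributions. For every $h$, $s$ and active $a$,*
$$\Big(\prod_{j=1}^L\min\{1,F_j(a)\}\Big)^{1/L}\le e^{2/H}\Big(\prod_{j=1}^LW_{j,h}(s)\Big)^{1/L}.$$

*Proof.* In a round with $\tau_{j,h}(s)\ge1$, we have $\min\{1,F_j(a)\}\le W_{j,h}(s)$ and the policy does not change.

In any other round, let $g_k=(q_k-\mathbb E_{\pi_j}q_k)/\tau_{j,h}(s)$. Then
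$$y_j:=\frac{F_j(a)}{W_{j,h}(s)}=1+\sum_kg_k(a_k).$$
Each $g_k$ has mean zero, so $\min g_k\le0$. Applying (11) to the joint action that minimizes every $g_k$ gives $\sum_k|\min g_k|\le1$. In particular, (5) preserves positivity and total mass.

Let $\gamma_\pm=\sum_k[g_k(a_k)]_\pm$. Then $\gamma_-\le1$ and $y_j=1+\gamma_+-\gamma_-$, so $\gamma_+\gamma_-\le y_j$. It follows that
$$\prod_k(1+\eta g_k(a_k))\ge(1+\eta\gamma_+)(1-\eta\gamma_-)\ge(1-\eta)+\eta(1-\eta)y_j\ge\big((1-\eta)y_j\big)^\eta.$$
The last step is the weighted arithmetic–geometric mean inequality.

The product of the left side over all updating rounds is $\pi_{L+1}(a|s)/\pi_1(a|s)\le A^K$. Thus the product of the $y_j$ is at most $A^{K/\eta}(1-\eta)^{-L}$. By the choice of $\eta$ and $L$, this is at most $e^{2L/H}$. ∎

Call a policy *$p$-admissible* if it chooses from $\mathcal A_h^p(s)$ whenever $s\notin\mathcal B_h$.

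**Lemma 5 (Coverage).** *On $\mathcal E$, every $p$-admissible policy $\pi$ satisfies $\mathbb E_\pi b_h^p(s_h)\le7e^2\varepsilon_p$ for every $h$.*

*Proof.* Let $s\notin\mathcal B_h$ and let $a$ be active. We claim that
$$\min\{1,F_j(a)\}\ge\max\{b_{j,h}(s),\ \mathcal P_hW_{j,h+1}(s,a)\},\tag{12}$$
$$W_{j,h}(s)\le\mathbb E_{a'\sim\pi_j}\mathcal P_hW_{j,h+1}(s,a')+5b_{j,h}(s).\tag{13}$$
If $b_{j,h}(s)=1$, both follow from (11) and $W\le1$. Otherwise Lemma 2(ii) applies, and with (11) it gives (12). It also bounds the negative part in (4) by $b_{j,h}(s)$. Since the rounding error is at most $\rho\le b_{j,h}(s)$, this gives (13).

Under any policy, $s_h\in\mathcal B_h$ has probability at most $\rho$. Summing (13) along $\pi_j$ therefore yields
$$\mathbb E_\nu W_{j,1}\le6\sum_h\mathbb E_{\pi_j}b_{j,h}(s_h).$$
Let $G_h=(\prod_jW_{j,h})^{1/L}$. The arithmetic–geometric mean inequality gives $\mathbb E_\nu G_1\le6\varepsilon_p$.

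By Hölder's inequality, $\mathcal P_hG_{h+1}\le(\prod_j\mathcal P_hW_{j,h+1})^{1/L}$. Together with (12) and Lemma 4, this gives
$$\max\{b_h^p(s),\ \mathcal P_hG_{h+1}(s,a)\}\le e^{2/H}G_h(s)+\mathbf 1\{s\in\mathcal B_h\}$$
for every state $s$ and every action that $\pi$ can take there. Iterating along $\pi$ gives
$$\mathbb E_\pi b_h^p(s_h)\le e^2(\mathbb E_\nu G_1+H\rho)\le7e^2\varepsilon_p.\qquad∎$$

Write $Q_h^\star(s,a)=\sum_kq^\star_{h,k}(s,a_k)$, and fix an optimal joint action $a^\star$ for each $(h,s)$. The *local gap* of $a_k$ is $q^\star_{h,k}(s,a_k^\star)-q^\star_{h,k}(s,a_k)$.

**Lemma 6 (Elimination).** *On $\mathcal E$, the following hold for every completed phase $p$, every $h$ and every $s\notin\mathcal B_h$.*

*(i) Both $a^\star$ and the greedy action of phase $p$ belong to $\mathcal A_h^{p+1}(s)$.*

*(ii) Every $a\in\mathcal A_h^{p+1}(s)$ satisfies $V_h^\star(s)-Q_h^\star(s,a)\le6KU_h^p(s)$.*

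*(iii) Every local action removed in phase $p$ has local gap greater than $2U_h^p(s)$.*

*(iv) For every $p'\le p$, we have $|V_h^p(s)-V_h^\star(s)|\le U_h^{p'}(s)$.*

*Proof.* We use induction on $p$, and backward induction on $h$ within each phase. Take $p'\le p$ with $U_h^{p'}(s)<1$, and write $b=b_h^{p'}(s)$. By (7), $b<1$. Lemma 2(ii) then applies to both $v_h^p$ and $u_h^{p'}$, with error bound $b$. For $a\in\mathcal A_h^{p'}(s)$, part (iv) at stage $h+1$ and Lemma 2(i) give
$$\begin{aligned}|\phi(s,a)^\top v_h^p-Q_h^\star(s,a)|&\le b+\mathcal P_hU^{p'}_{h+1}(s,a)+\rho\\&\le\phi(s,a)^\top u_h^{p'}+2b+\rho\\&\le U_h^{p'}(s)-\rho.\end{aligned}\tag{14}$$
The active set is a product, so we may change one coordinate of $a$ at a time. Thus, within $\mathcal A^{p'}_{h,k}(s)$, every difference of phase-$p$ scores is within $2U_h^{p'}(s)$ of the corresponding difference of $q^\star_{h,k}$.

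If $U^p_h(s)<1$, take $p'=p$. Since $a^\star$ is active by induction, it survives. Surviving local actions have gap at most $6U_h^p(s)$, and removed ones have gap greater than $2U_h^p(s)$. This proves (ii) and (iii). If $U_h^p(s)=1$, nothing is removed and these conclusions are immediate.

Now suppose $a_k$ was removed in some phase $p'\le p$. Its gap exceeds $2U_h^{p'}(s)$, so its phase-$p$ score is strictly below that of $a_k^\star$. It is therefore not greedy, which proves (i).

For (iv), the case $U_h^{p'}(s)=1$ is trivial. Otherwise (14) applies to both $a^\star$ and the greedy action. Rounding adds at most $\rho$, and the clipping in (6) cannot increase the error. ∎

**Proof of Theorem 1.** Work on $\mathcal E$. For $s\notin\mathcal B_h$, equation (7) and Lemma 2(ii) give
$$U_h^p(s)\le\max_{a\in\mathcal A_h^p(s)}\mathcal P_hU^p_{h+1}(s,a)+6b_h^p(s).$$
This is trivially true when $b_h^p(s)=1$.

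Let $\pi$ be $(p+1)$-admissible. Following $\pi$ before stage $h$ and the maximizing actions afterwards is a $p$-admissible policy. Lemma 5 and Lemma 2(i) therefore give $\mathbb E_\pi U_h^p(s_h)=O(H\varepsilon_p)$. By Lemma 6(ii),
$$\mathbb E_\nu[V_1^\star-V_1^\pi]=\sum_h\mathbb E_\pi[V_h^\star(s_h)-Q_h^\star(s_h,a_h)]=O(KH^2\varepsilon_p).$$
This covers every policy played in phase $p+1$. By Lemma 6(i), it also covers the greedy policy of phase $p$.

By Lemma 3 and $\mathbb P(\mathcal E^c)\le1/T$, each such episode has expected regret at most $\Gamma\sqrt{d/2^p}$, where $1\le\Gamma=\widetilde O(K^{3/2}H^3\sqrt A)$.

Phase $p$ lasts $N2^p$ episodes, where $N=(R+1)HL=\widetilde O(KH^3)$. An episode $t\le T_0$ in phase $p+1$ has $t\le N2^{p+2}$. Its expected regret is thus at most $2\Gamma\sqrt{dN/t}$, and this bound is trivial in phase $1$. In the same way, each episode after $T_0$ costs at most $2\Gamma\sqrt{dN/T_0}$. Summing gives
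$$\mathrm{Regret}(T)\le4\Gamma T\sqrt{dN/T_0},$$
which is the stated bound.

Evaluating the active sets, the policy and the targets at one state takes $O(RLm)$ network sums. There are $O(HT_0)$ such evaluations, which cost $\widetilde O(KH^3T_0)$ bits per link. There are $\widetilde O(KH^3)$ solver calls, and each sample enters $\widetilde O(1)$ of them. By Lemma 1, they cost $\widetilde O(T_0+KH^3d^2)$ bits per link. All optimizations are over local actions, so the running time is polynomial. ∎

## Appendix B: Proof of Theorem 2

Let $D=d-1$. The first state of episode $t$ is a uniform context $i_t\in\{1,\dots,D\}$. Agent 1 has actions $a\in\{\pm1\}$, duplicated if $A>2$, and features $ae_i/\sqrt2$. Agent 2 has the constant feature $1/\sqrt2$. Any other agents have no features.

For a parameter $\theta\in[-\varepsilon,\varepsilon]^D$ with $\varepsilon\le1/4$, agent 2 receives the first-stage reward $(1+Y_t)/(2H)$. Here $Y_t\in\{\pm1\}$ has conditional mean $a_t\theta_{i_t}$. All other rewards are zero, and all transitions lead to state $1$. Assumptions 1 and 2 hold.

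We draw $\theta$ uniformly from the cube. Since we bound the regret averaged over this prior, we may assume the protocol is deterministic.

Let $X=(i_1,\dots,i_T)$, and let $\Pi$ be the transcript on the links of agent 1. It takes at most $2^{KC}$ values. The action $a_t$ is a function of $i_1,\dots,i_t$ and $\Pi$. Let $J(\theta)$ be the Fisher information matrix of $(X,\Pi)$.

**Lemma 7 (Information available to the acting agent).** *For every $\theta$ in the cube,*
$$\mathrm{tr}\,J(\theta)\le4T/D+16\min\{KC,T\}+64\varepsilon^2T.$$

*Proof.* **Step 1: An equivalent experiment.** Generate the rewards for the parameter $\theta+\delta$ as follows. Independent fair coins mark each episode as public or hidden. In a public episode, $Y_t$ has mean $2a_t\theta_{i_t}$. In a hidden episode, it has mean $2a_t\delta_{i_t}$. The protocol does not see the coins, so $(X,\Pi)$ has the correct law.

Let $\Omega$ consist of the coins, the public rewards and $\Pi$. Let $Y$ be the vector of hidden rewards. From now on we work at $\delta=0$ and condition on the coins. Then $X$ and $Y$ are independent and uniform.

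They remain independent given $\Omega$. Indeed, the probability of $(X,Y,\Omega)$ is proportional to
$$\prod_{t\text{ public}}(1+2a_t\theta_{i_t}Y_t)\cdot\mathbf 1\{\text{bits sent by agent 1 are consistent}\}\cdot\mathbf 1\{\text{bits sent to agent 1 are consistent}\}.$$
The first two factors depend only on $(X,\Omega)$, and the third depends only on $(Y,\Omega)$.

Compare the conditional law of $\Omega$ with the uniform law on transcripts and public rewards. This bounds the mutual information:
$$\mathcal I:=I(X,Y;\Omega)\le KC\ln2+\sum_{t\text{ public}}\mathbb E\ln(1+2a_t\theta_{i_t}Y_t)\le KC+4\varepsilon^2T.\tag{15}$$

**Step 2: The score.** All remaining sums over $t$ run over the hidden episodes, of which there are $n\le T$. Put $Z_t=a_te_{i_t}$ and $S=\sum_tY_tZ_t$. The score of the full experiment at $\delta=0$ is $2S$.

The score of a statistic is the conditional expectation of the full score. By Jensen's inequality, it suffices to bound $4\,\mathbb E\|\mathbb E[S|X,\Omega]\|^2$ for each value of the coins.

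The terms of $S$ are martingale differences of norm one, so $\mathbb E\|S\|^2=n$. This already gives $\mathrm{tr}\,J(\theta)\le4T$. By conditional independence,
$$S_1:=S-\mathbb E[S|X,\Omega]=\sum_t(Y_t-\mathbb E[Y_t|\Omega])Z_t,$$
and hence
$$\mathbb E\|\mathbb E[S|X,\Omega]\|^2=n-\mathbb E\|S_1\|^2.\tag{16}$$

**Step 3: Opposite time orders.** Reveal the hidden rewards backward and the contexts forward. Define
$$\xi_t=Y_t-\mathbb E[Y_t|Y_{>t},\Omega],\qquad\zeta_t=Z_t-\mathbb E[Z_t|i_{<t},\Omega],\qquad S_2=\sum_t\xi_t\zeta_t.$$
Let $\alpha_t=\mathbb E[\xi_t^2|\Omega]$ and $\alpha'_t=\mathbb E[\|\zeta_t\|^2|\Omega]$. Both lie in $[0,1]$.

Given $\Omega$, the $(t',t)$ term of $\mathbb E[\langle S_1,S_2\rangle|\Omega]$ factors as
$$\mathbb E[Y_{t'}\xi_t|\Omega]\cdot\mathbb E[\langle Z_{t'},\zeta_t\rangle|\Omega].$$
The first factor vanishes for $t'>t$, and the second vanishes for $t'<t$. The diagonal term is $\alpha_t\alpha'_t$. In the same way, $\mathbb E[\|S_2\|^2|\Omega]=\sum_t\alpha_t\alpha'_t$.

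Since $\|S_1\|^2\ge2\langle S_1,S_2\rangle-\|S_2\|^2$, we obtain $\mathbb E\|S_1\|^2\ge\mathbb E\sum_t\alpha_t\alpha'_t$. Therefore (16) is at most
$$\mathbb E\sum_t(1-\alpha_t)+\mathbb E\sum_t(1-\alpha'_t).$$

**Step 4: Entropy.** Pinsker's inequality and the chain rule give
$$\mathbb E\sum_t(1-\alpha_t)=\sum_t\mathbb E\big(\mathbb E[Y_t|Y_{>t},\Omega]\big)^2\le2\mathcal I.$$
Let $p_t$ be the law of $i_t$ given $(i_{<t},\Omega)$, and let $u$ be the uniform law. Then
$$\|\mathbb E[Z_t|i_{<t},\Omega]\|^2\le\|p_t\|_2^2=\frac1D+\|p_t-u\|_2^2\le\frac1D+2\,\mathrm{KL}(p_t\|u).$$
The chain rule gives $\mathbb E\sum_t(1-\alpha'_t)\le T/D+2\mathcal I$. So (16) is at most $T/D+4\mathcal I$. Combining this with (15) and the bound $4T$ proves the lemma. ∎

**Proof of Theorem 2.** Put
$$B=\min\{KC,T\}+T/D+D^2,\qquad\varepsilon^2=\frac D{400B}.$$
Then $\varepsilon\le1/20$ and $B^2\ge4DT$, so $\varepsilon^2T\le B/1600$. Lemma 7 gives $\mathrm{tr}\,J(\theta)\le17B$.

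Fix a coordinate $i$ and the other coordinates $\theta_{-i}$. Let $\mathbb P_x$ be the law of $(X,\Pi)$ when $\theta_i=x$. The sample space is finite and the probabilities are polynomials in $x$. Integrating their derivatives and applying the Cauchy–Schwarz inequality gives, for $0\le x\le\varepsilon$,
$$\mathrm{TV}(\mathbb P_x,\mathbb P_{-x})\le\omega_i:=\frac12\int_{-\varepsilon}^{\varepsilon}\sqrt{J_{ii}(y,\theta_{-i})}\,dy.$$
Averaging over the prior and the coordinates,
$$\frac1D\sum_i\mathbb E\,\omega_i\le\varepsilon\sqrt{17B/D}\le\frac14.$$

Let $N_i^\pm$ count the episodes with context $i$ and action $\pm1$. Both are functions of $(X,\Pi)$. Their sum is binomial with mean $T/D$. By Chebyshev's inequality, it is below $T/(2D)$ with probability at most $4D/T\le1/4$. Integrating against the minimum of the two laws gives
$$\mathbb E_xN_i^-+\mathbb E_{-x}N_i^+\ge\frac T{2D}\Big(\frac34-\omega_i\Big).$$

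Each wrong action in context $i$ costs $|\theta_i|/H$. The sign of $\theta_i$ is uniform, $\mathbb E|\theta_i|=\varepsilon/2$, and $\omega_i$ does not depend on $\theta_i$. The regret averaged over the prior is therefore at least
$$\sum_i\frac\varepsilon{2H}\cdot\frac12\cdot\frac T{2D}\Big(\frac34-\mathbb E\,\omega_i\Big)\ge\frac{\varepsilon T}{16H}=\frac T{320H}\sqrt{\frac DB}.$$
Since $d/2\le D\le d$, the theorem follows. ∎
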